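# Covariance Shrinkage inside the EM Algorithm: Exact Losses for Hidden Markov Models with Overlapping States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fiecas, Franke, von Sachs and Tadjuidje justify shrinking the covariance matrices of a hidden Markov model when the states are known, and then place the shrinkage inside an EM algorithm. There it changes the state probabilities from which the next shrinkage weights are computed. We ask whether the resulting estimate still improves on maximum likelihood, and we find its exact limiting loss for overlapping Gaussian states in growing dimension. If one state is close to its shrinkage target, the answer depends on the start. From the maximum likelihood fit, the loss is at most tripled, and it is always reduced when that state is the rarer of two. From the target, it can be multiplied by an arbitrarily large factor. If all states are spherical, the full gain of the oracle is guaranteed for a state if and only if the E-step recognizes that state with average probability at least 1/2.

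**Keywords:** High-dimensional covariance matrices, Hidden Markov models, EM algorithm, Missing information, Stein effect

## 1 Introduction

A hidden Markov model for many asset returns has one large covariance matrix per regime, and some regimes are rarely visited. Fiecas et al. [4] therefore shrink each estimated matrix towards a multiple of the identity, with the weights of Ledoit and Wolf [8] and Sancetta [14]. Their theory assumes an oracle that reveals the states. Their algorithm substitutes smoothing probabilities for the states and shrinks in every M-step.

This creates a feedback which the oracle theory does not cover. Once the correlations of a state have been shrunk away, the E-step hands the observations that display them to other states. The next scatter matrix is then more spherical, and its weight is larger. We study where this process ends and whether the end point is better than the unshrunk estimate.

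Let $S_t\in\{1,\dots,K\}$, with $K\ge2$ fixed. We observe
$$X_t=\Sigma_{S_t}^{1/2}\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,T.$$
For symmetric matrices write $\langle B,C\rangle=\operatorname{tr}BC$ and $|B|^2=\langle B,B\rangle$. The traceless part of $B$ is $B^\circ$. Traceless symmetric matrices form a space $\mathcal H$ of dimension $q=p(p+1)/2-1$. The error of a sample covariance matrix has order $\delta=\sqrt{q/T}$. We assume the following.

**A0)** The chain is stationary, with a fixed transition matrix $A$ having positive entries and stationary law $\pi$. The $\varepsilon_t$ are i.i.d. $N(0,I_p)$ and independent of the chain.

**A1)** $p\to\infty$ and $p^2\log p/T\to0$.

**A2)** $\Sigma_k=(1+\beta_k\sqrt{2/p})I_p+\sqrt2H_k$, where the $\beta_k$ are fixed and distinct, $H_k\in\mathcal H$, and $|H_k|\to0$.

**A3)** Put $\theta_k^*=\sqrt{\pi_k}H_k/\delta$. For some set $N$ of states, $\langle\theta_k^*,\theta_l^*\rangle\to M_{kl}$ for $k,l\in N$, and $|\theta_k^*|\to\infty$ for $k\notin N$. The remaining entries of $M$ are set to zero.

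Under A2), the volatility levels differ just enough for the states to be distinguishable but uncertain. Assumption A3) always holds along subsequences. The states in $N$ are *near their targets*, and only their weights have positive limits.

Analytic shrinkage weights were also used inside EM by Halbe et al. [6]. The guarantees of Yang et al. [17] for the Baum–Welch algorithm, and of Yi and Caramanis [18] for regularized EM, are rates up to constants. They cannot settle our question, which concerns the constant. The recent recovery results [7, 12] treat states that differ in their means. We know of no earlier calculation of the loss of the algorithm of [4].

Several ideas below have precedents. The derivative of the EM map is the fraction of missing information (Dempster et al. [2]). Nychka [11] related an inserted smoothing step to a penalized likelihood. Lee and Meng [10] adjusted thresholds for missing data inside a similar loop. Our limiting iteration is a block version of the thresholding iteration of Figueiredo and Nowak [5], and its objective function is built as in She [15].

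The analysis is local, the means are known to be zero, and limits are in probability. We do not cover $p^2\gtrsim T$, which includes the sample sizes simulated in [4].

Section 2 reduces the algorithm to $K$ equations. Section 3 compares it with maximum likelihood, and Section 4 evaluates the formulas for two states. The proofs follow the references.

## 2 Shrinkage Estimation without the Oracle

### 2.1 Defining the estimators

Given current values $(\hat A,\hat\Sigma_1,\dots,\hat\Sigma_K)$, the E-step computes the smoothing probabilities $\hat S_{tk}$ of the corresponding stationary model. The transition matrix receives the Baum–Welch update. For each $k$, put $Y_t=\hat S_{tk}X_tX_t'$, let $\bar Y$ be its time average, and set
$$\hat\pi_k=\frac1T\sum_t\hat S_{tk},\qquad \tilde\Sigma_k=\frac{\bar Y}{\hat\pi_k},\qquad
\hat W_k=1\wedge\frac{\sum_{s,t}\omega\!\left(\frac{s-t}{b}\right)\langle Y_s-\bar Y,Y_t-\bar Y\rangle}{T^2|\bar Y^\circ|^2}.\tag{1}$$
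The new covariance matrix is $(1-\hat W_k)\tilde\Sigma_k+\hat W_k\,p^{-1}\operatorname{tr}(\tilde\Sigma_k)I_p$. These are equations (5) and (11) of [4], with the states replaced by smoothing probabilities throughout. For the window $\omega$ and bandwidth $b$ we assume:

**A4)** $\omega$ is symmetric and nonnegative, $\omega(0)=1$, and $\sum_{|s|<T}\omega(s/b)=o(p)$.

A sequence of possibly data-dependent parameter values is *local* if, for all $k$,
$$|(\hat\Sigma_k-\Sigma_k)^\circ|=O_P(\delta),\qquad p^{-1/2}|\operatorname{tr}(\hat\Sigma_k-\Sigma_k)|+\|\hat A-A\|=o_P(\delta).$$
The parametric rate for the second expression is $T^{-1/2}=o(\delta)$.

An *output* is a local sequence whose covariance matrices move by $o_P(\delta)$ in one iteration. Every local fixed point is an output. A *run* iterates until the covariance matrices move by at most $\kappa_T\delta$, where $\kappa_T\to0$ sufficiently slowly. An *ML fit* is an output of ordinary EM, in which all weights are zero.

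We describe an estimate by its shapes and its $K\times K$ loss matrix,
$$\theta_k=\sqrt{\pi_k/2}\;\hat\Sigma_k^\circ/\delta,\qquad L_T=\operatorname{Gram}(\theta-\theta^*),$$
where $\operatorname{Gram}(x)_{kl}=\langle x_k,x_l\rangle$. For a local sequence,
$$|\hat\Sigma_k-\Sigma_k|^2=\frac{2\delta^2}{\pi_k}\big((L_T)_{kk}+o_P(1)\big).$$
Thus the diagonal of $L_T$ contains the Frobenius losses used in [4], rescaled. Matrices of size $K\times K$ act on tuples such as $\theta$ by linear combination.

### 2.2 Asymptotic considerations for the iteration

Consider the scalar model with observations $\beta_{S_t}+\zeta_t$, $t\in\mathbb Z$, where the $\zeta_t$ are independent standard normal variables. Let $\gamma_k$ be the probability of $S_0=k$ given all these observations. Define
$$J_{kl}=\frac{\mathbb E\gamma_k\gamma_l}{\sqrt{\pi_k\pi_l}},\qquad d_k=J_{kk}=\mathbb E(\gamma_k\mid S_0=k),\qquad e_k=\frac1{(J^{-1})_{kk}}.$$
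We call $d_k$ the *recognition probability* of state $k$. The E-step provides the estimate $\hat J_{kl}=\sum_t\hat S_{tk}\hat S_{tl}/(T\sqrt{\hat\pi_k\hat\pi_l})$.

**Lemma 1** *The matrix $J$ is positive definite and has positive entries. Moreover $J\sqrt\pi=\sqrt\pi$, $\pi_k\le d_k<1$, and*
$$\operatorname{diag}(2d_k-1)\preceq J\preceq I.\tag{2}$$

For a diagonal matrix $W$ with entries $W_k\in[0,1]$, put
$$G=\big(I+W(J^{-1}-I)\big)^{-1}W,\qquad \Gamma=G(M+J^{-1})G,\qquad L=J^{-1}+J^{-1}(\Gamma-2G)J^{-1}.\tag{3}$$
The matrix $G$ is symmetric. Let $\mathcal S$ be the set of pairs $(W,L)$ such that $W_k=0$ for $k\notin N$ and, for $k\in N$,
$$W_k>0,\qquad \Gamma_{kk}\le d_kW_k,\quad\text{with equality if }W_k<1.\tag{4}$$

**Theorem 1** *Assume A0)–A4). There are random $n_1,\dots,n_K\in\mathcal H$ with $\operatorname{Gram}(n)\to J$, whose projections on the span of the $\theta_k^*$ tend to zero, such that the following holds with $Z=\theta^*+J^{-1}n$.*

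*a) At any local sequence, $\hat J\to J$. One iteration maps it to a local sequence, with weights $W_k+o_P(1)$ and shapes $F(\theta)+o_P(1)$, where*
$$u=\theta+J(Z-\theta),\qquad W_k=1_{\{k\in N\}}\Big(1\wedge\frac{d_k}{|u_k|^2}\Big),\qquad F(\theta)_k=(1-W_k)u_k.\tag{5}$$

*b) A run from any local start ends in an output. ML fits exist, have shapes $Z+o_P(1)$, and satisfy $L_T\to J^{-1}$.*

*c) For every output, the distance from $(\hat W,L_T)$ to $\mathcal S$ tends to zero. Every element of $\mathcal S$ is the limit for some output.*

Known states correspond to $J=I$. Then (3)–(4) give $L_{kk}=M_{kk}/(1+M_{kk})<1$ for $k\in N$, the usual gain from shrinkage.

## 3 Comparison with Likelihood Inference

We assume A0)–A4) throughout this section.

### 3.1 One state near its target

Let $N=\{1\}$, and write $d=d_1$, $e=e_1$ and $\tau=M_{11}$. Let $r=eL_{11}$ be the limiting loss for state 1 divided by that of the ML fit, and let $v$ be the first column of $J^{-1}$.

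**Theorem 2** *Every element of $\mathcal S$ satisfies $L=J^{-1}+(r-1)e\,vv'$. Thus no state loses when $r\le1$, and no state gains when $r\ge1$.*

*a) For the run started at an ML fit, $L_T$ converges and*
$$\sup_{\tau\ge0}r=\max\{1,\ 4d(1-e)-1\}<3.$$
*The constant 3 is best possible. We have $r<1$ for every $\tau$ if and only if $d(1-e)\le1/2$. This condition holds if $d\le1/2$, or if $d_l\ge1/2$ for all $l\ne1$. In particular it holds, whatever the overlap, if $K=2$ and $\pi_1\le1/2$.*

*b) Over all $\tau$ and all outputs,*
$$\sup r=\max\{1,\ d/e-1\},$$
*which is unbounded over two-state models. For a suitable $\tau$, the value $d/e-1$ is attained by starting at the ML fit in which $\Sigma_1$ is constrained to be spherical.*

*c) The guarantee in a) for $K=2$, $\pi_1\le1/2$ fails if the numerator in (1) is multiplied by any constant greater than one. If that numerator is computed from the true states, the supremum in a) becomes $\max\{1,3-4e\}$.*

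By c), the use of smoothing probabilities in the numerator is essential. The oracle's numerator would shrink too much.

### 3.2 Several states near their targets

To combine the losses of the states we use $\operatorname{tr}(JL)$, which weights errors by the information matrix of the observed data. Its value for the ML fit is $K$.

**Theorem 3**

*a) Suppose that all $\Sigma_k$ are spherical. Then $(L_T)_{kk}\to0$ for every output if and only if $d_k\ge1/2$. If $d_k<1/2$, there is an output with*
$$\hat W_k\to\Big(\frac{d_k}{1-d_k}\Big)^2,\qquad \operatorname{tr}(JL_T)\to\Big(\frac{1-2d_k}{1-d_k}\Big)^2.$$

*b) If $\min_kd_k\ge(\sqrt5-1)/2\approx0.618$, then $\operatorname{tr}(JL_T)\le K+o_P(1)$ for every $N$, every $M$ and every output. This conclusion fails for $K=2$ and $d_1=d_2=0.6$.*

*c) For $K=2$ and $N=\{1,2\}$, there are models in which the run started at an ML fit has $\operatorname{tr}(JL_T)>2.4$ with probability tending to one.*

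In a), the oracle's weight tends to one. A poorly recognized state can instead keep a small weight and retain correlations that are pure noise. Part b) gives a condition that can be checked from the E-step. We have not determined its best constant, which lies between $0.6$ and $0.619$.

### 3.3 Shrinking after the iteration

The feedback is avoided by shrinking once, after ordinary EM has finished. Let $\hat Z$ be the shapes of an ML fit, computed with $\hat\pi$ in place of $\pi$. Keep the fitted traces and replace $\hat Z$ by
$$\hat Z-\hat J^{-1}\operatorname{Gram}(\hat Z)^{-1}\hat Z.\tag{6}$$
This is the Efron–Morris rule [3], with the noise covariance supplied by Theorem 1. For known classes, Raninen et al. [13] study related linear combinations.

**Corollary 1** *Up to $o_P(1)$, the loss matrix of (6) is at most that of the ML fit and that of every output, in the positive semidefinite order.*

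## 4 Numerical Illustration

For two states, Lemma 1 shows that the eigenvalues of $J$ are $1$ and $d_1+d_2-1$. Hence $e=(d_1+d_2-1)/d_2$. Table 1 evaluates the formulas of Theorem 2 and involves no simulation.

| $d_1$ | $d_2$ | ML start | Worst start | ML start, oracle numerator |
|---|---|---|---|---|
| 0.75 | 0.75 | 1 | 1 | 1 |
| 0.60 | 0.60 | 1 | 1 | 1.67 |
| 0.55 | 0.55 | 1 | 2.03 | 2.27 |
| 0.51 | 0.51 | 1 | 12.01 | 2.84 |
| 0.11 | 0.90 | 1 | 8.90 | 2.96 |
| 0.90 | 0.11 | 2.27 | 8.90 | 2.64 |

Table 1: Supremum of the loss ratio $r$ when only state 1 is near its target. An entry 1 means that shrinkage never loses.

## References

[1] Cappé, O., Moulines, E., and Rydén, T. *Inference in Hidden Markov Models.* Springer, 2005.

[2] Dempster, A. P., Laird, N. M., and Rubin, D. B. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39:1–38, 1977.

[3] Efron, B. and Morris, C. Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, 59:335–347, 1972.

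[4] Fiecas, M., Franke, J., von Sachs, R., and Tadjuidje, J. Shrinkage estimation for multivariate hidden Markov mixture models. ISBA Discussion Paper 2012/16.

[5] Figueiredo, M. and Nowak, R. An EM algorithm for wavelet-based image restoration. *IEEE Trans. Image Process.*, 12:906–916, 2003.

[6] Halbe, Z., Bortman, M., and Aladjem, M. Regularized mixture density estimation with an analytical setting of shrinkage intensities. *IEEE Trans. Neural Netw. Learn. Syst.*, 24:460–470, 2013.

[7] Kaddouri, I. and Ndaoud, M. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

[8] Ledoit, O. and Wolf, M. A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.*, 88:365–411, 2004.

[9] Ledoux, M. and Talagrand, M. *Probability in Banach Spaces.* Springer, 1991.

[10] Lee, T. C. M. and Meng, X.-L. A self-consistent wavelet method for denoising images with missing pixels. *Proc. ICASSP*, 2005.

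[11] Nychka, D. Some properties of adding a smoothing step to the EM algorithm. *Statist. Probab. Lett.*, 9:187–193, 1990.

[12] Pham, T., Le, D., Rinaldo, A., and Ho, N. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

[13] Raninen, E., Tyler, D. E., and Ollila, E. Linear pooling of sample covariance matrices. arXiv:2008.05854.

[14] Sancetta, A. Sample covariance shrinkage for high dimensional dependent data. *J. Multivariate Anal.*, 99:949–967, 2008.

[15] She, Y. Thresholding-based iterative selection procedures for model selection and shrinkage. *Electron. J. Stat.*, 3:384–415, 2009.

[16] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[17] Yang, F., Balakrishnan, S., and Wainwright, M. J. Statistical and computational guarantees for the Baum–Welch algorithm. *J. Mach. Learn. Res.*, 18, 2017.

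[18] Yi, X. and Caramanis, C. Regularized EM algorithms: a unified framework and statistical guarantees. *NeurIPS*, 2015.

## Proofs and Technical Lemmas

Constants $c<\infty$ and $\rho\in(0,1)$ may change from line to line. We write $\|\cdot\|_2$ for the Euclidean norm of an array indexed by time.

**Proof of Lemma 1:** The $\gamma_k$ are positive, sum to one and have means $\pi_k$. This gives the positivity of the entries, $J\sqrt\pi=\sqrt\pi$, and $\pi_k\le d_k<1$.

Given the observations at times $t\ne0$, $\gamma_k$ is proportional to a positive constant times $\exp(\beta_ky)$, where the observation $y$ at time zero has full support. Distinct exponentials are linearly independent, so $J\succ0$.

Finally, $B=\operatorname{diag}(\pi)-\mathbb E\gamma\gamma'$ satisfies
$$0\le x'Bx=\sum_{k<l}\mathbb E(\gamma_k\gamma_l)(x_k-x_l)^2\le2\sum_kB_{kk}x_k^2.$$
Since $(I-J)_{kl}=B_{kl}/\sqrt{\pi_k\pi_l}$, this is (2). ∎

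For a real array $f=(f_{tk})$, reweight the law of the chain by $\exp\sum_tf_{t,S_t}$. Let $\gamma_t(f,A)$ be the resulting law of $S_t$, and put $C_{ts}(f)=\partial\gamma_t/\partial f_s$. Write $(\rho*h)_t=\sum_s\rho^{|t-s|}|h_s|$.

**Lemma 2** *Uniformly in $T$, $f$, $h$, and $\hat A$ near $A$,*
$$|\gamma_t(f+h,\hat A)-\gamma_t(f,A)|\le c\big((\rho*h)_t+\|\hat A-A\|\big),$$
$$|C_{ts}(f)|\le c\rho^{|t-s|},\qquad |C_{ts}(f+h)-C_{ts}(f)|\le c\rho^{|t-s|}\big(1\wedge(\rho*h)_t\big).$$
*Changing $f$ arbitrarily at distances greater than $j$ from $t$ changes $\gamma_t$ by at most $c\rho^j$. The same statements hold for the law of $(S_t,S_{t+1})$.*

**Proof:** The reweighted chain is Markov, with transition probabilities of the form
$$\frac{a_{kl}w_l}{\sum_ia_{ki}w_i}\ge(\min_{i,j}a_{ij})\frac{w_l}{\sum_iw_i}.$$
Its time reversal satisfies a bound of the same kind. These Doeblin conditions give exponential forgetting and decay of covariances, uniformly in $f$ (compare [1, Section 4.3]).

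Splitting three time points at their largest gap shows that third cumulants of bounded functions at those times decay exponentially in the diameter of the three points. First and second derivatives with respect to $f$ are covariances and third cumulants. Derivatives with respect to $\log a_{kl}$ are sums of covariances over time, and the initial law is Lipschitz in $A$. Integration along line segments gives the bounds. ∎

Put $\psi_t=(\varepsilon_t\varepsilon_t')^\circ/\sqrt2$, and let $\mathcal G$ be generated by the states and the lengths $|\varepsilon_t|$. Given $\mathcal G$, the $\psi_t$ are independent and centered, with covariance $\sigma_t^2\,\mathrm{Id}_{\mathcal H}$. Here
$$\sigma_t^2=\frac{|\varepsilon_t|^4}{p(p+2)},\qquad |\psi_t|^2=q\sigma_t^2,$$
and $\sigma_t^2\to1$ in $L^2$.

**Lemma 3** *a) For fixed $j$ and uniformly bounded $\mathcal G$-measurable $c_t$,*
$$\Big\|\frac1T\sum_tc_t\,\psi_t\otimes\psi_{t+j}-1_{\{j=0\}}\Big(\frac1T\sum_tc_t\Big)\mathrm{Id}\Big\|_{\rm op}=o_P(1).$$
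*b) For fixed $x>0$,*
$$\sup_{|v|=1}\frac1T\sum_t\big(\langle v,\psi_t\rangle^2-x^2\big)_+\le15/x^2+o_P(1).$$

**Proof:** a) The matrix Bernstein inequality [16] states the following. If independent centered $q\times q$ matrices $B_t$ have norm at most $R$, and $\sum\mathbb EB_tB_t'$ and $\sum\mathbb EB_t'B_t$ have norm at most $V$, then
$$P\Big(\Big\|\sum B_t\Big\|_{\rm op}\ge x\Big)\le2q\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).$$
Apply it conditionally on $\mathcal G$ to the centered summands. For $j\ne0$, first split the pairs $\{t,t+j\}$ into two families of disjoint pairs. We have $R=O_P(p^2+\log^2T)$ and $V=O_P(qT)$, so the centered sum is $o_P(T)$ by A1). Also $T^{-1}\sum|\sigma_t^2-1|\to0$.

b) Write $(y^2-x^2)_+=y^2-(y^2\wedge x^2)$ with $y=\langle v,\psi_t\rangle$. The average of the first term tends to one uniformly in $v$, by a). The second term is $2x$-Lipschitz in $y$. Symmetrization and contraction [9] bound the expected uniform deviation of its average by
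$$cx\,\mathbb E\Big|T^{-1}\sum\pm\psi_t\Big|\le cx\delta,$$
with independent random signs. Finally $\mathbb E(y^2-x^2)_+\le\mathbb Ey^4/x^2\le15/x^2$, since $y$ is a standardized Gaussian quadratic form. ∎

**Proof of Theorem 1:**

a1) *Reduction to the scalar model.* Put
$$\iota=I_p/\sqrt p,\qquad \phi_t=(X_tX_t'-I_p)/\sqrt2,\qquad m_k=\beta_k\iota+H_k,\qquad y_t=\beta_{S_t}+\frac{|\varepsilon_t|^2-p}{\sqrt{2p}}.$$
The maps $B\mapsto\Sigma_k^{1/2}B\Sigma_k^{1/2}$ differ from the identity by $o(1)$ in operator norm. Hence, for each $k$,
$$\phi_t-m_k=\psi_t+(y_t-\beta_k)\iota+\eta_{tk},\tag{7}$$
where $\mathbb E|\eta_{tk}|^2=o(q)$ and $\sup_{|v|=1}\mathbb E\langle v,\eta_{tk}\rangle^2=o(1)$. By Lemma 3a), the map $(c_t)\mapsto\sum c_t\psi_t$ has norm $O_P(\sqrt T)$. So does the corresponding map for $(y_t-\beta_k)\iota$. The one for $\eta_{tk}$ therefore has norm $o_P(\sqrt T)$.

Let $f_{tk}$ be the log density ratio of $N(0,\Sigma_k)$ to $N(0,I_p)$ at $X_t$, and put $f^0_{tk}=\beta_ky_t-\beta_k^2/2$. Then
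$$f_{tk}=\big\langle(I_p-\Sigma_k^{-1})/\sqrt2,\phi_t\big\rangle-|m_k|^2/2+o(1)=f^0_{tk}+o_{L^2}(1).$$
Write $\gamma_t=\gamma_t(f,A)$, $\gamma_t^0=\gamma_t(f^0,A)$ and $C^0=C(f^0)$. The last two are $\mathcal G$-measurable.

The variables $y_t-\beta_{S_t}$ are i.i.d. and can be coupled to standard normal variables with vanishing $L^2$ error. Lemma 2 and the ergodic theorem for the scalar model give
$$T^{-1}\sum_t\gamma^0_{tk}\gamma^0_{tl}\to\sqrt{\pi_k\pi_l}\,J_{kl}.\tag{8}$$

a2) *The E-step.* Take a local sequence and put $\Delta_k=(\hat\Sigma_k-\Sigma_k)^\circ/\sqrt2$. Replacing $\Sigma_k$ by $\hat\Sigma_k$ changes $f_{tk}$ by
$$\big\langle(\Sigma_k^{-1}-\hat\Sigma_k^{-1})/\sqrt2,\ \phi_t-m_k\big\rangle+O_P(\delta^2).$$
The last term is minus a Kullback–Leibler divergence and does not depend on $t$. The first argument of the inner product is $\Delta_k+o_P(\delta)$. By (7), the change is $h_{tk}=\langle\Delta_k,\psi_t\rangle$, up to an array of norm $o_P(\delta\sqrt T)$.

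By Lemma 2, this error and the error in $\hat A$ affect $\hat S$ by $o_P(\delta\sqrt T)$. The same lemma gives
$$|\gamma_t(f+h,A)-\gamma_t-(C^0h)_t|\le c\,a_t(\rho*h)_t,\qquad a_t=1\wedge\big(\rho*(|f-f^0|+|h|)\big)_t,$$
and $\|a\|_2=o_P(\sqrt T)$.

Clip $h_{tk}$ at $\pm x|\Delta_k|$. The clipped part contributes $o_P(\delta\sqrt T)$ to the norm of the right side. By Lemma 3b), the rest contributes $O_P(\delta\sqrt T)(x^{-1}+o_P(1))$. Letting $x\to\infty$ gives
$$\|\hat S-\gamma-C^0h\|_2=o_P(\delta\sqrt T).\tag{9}$$
The same expansion holds for the probabilities of adjacent pairs. Also $\|\hat S-\gamma^0\|_2=o_P(\sqrt T)$, so (8) implies $\hat\pi\to\pi$ and $\hat J\to J$.

a3) *The noise.* Define $n_k=(\pi_kqT)^{-1/2}\sum_t\gamma^0_{tk}\psi_t$. In $\langle n_k,n_l\rangle$, the terms with equal times tend to $J_{kl}$ by (8). The sum of the others has mean zero and variance $O(1/q)$. Also $\mathbb E\langle n_k,v\rangle^2=O(1/q)$ for every deterministic unit vector $v$. This proves the stated properties of $n$.

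Consider $V_t=\gamma_{tk}(\phi_t-m_k)^\circ-\gamma^0_{tk}\psi_t$. It is centered, because $\gamma_{tk}=P(S_t=k\mid X_1,\dots,X_T)$. By (7) and Lemma 2, $\mathbb E|V_t|^2=o(q)$ uniformly in $t$.

By forgetting, $V_t$ is within $c\sqrt q\rho^j$ in $L^2$ of a function of $(S_s,\varepsilon_s)_{|s-t|\le j}$. Maximal correlations of the sequence $(S_s,\varepsilon_s)$ decay geometrically. Therefore
$$|\mathbb E\langle V_s,V_t\rangle|\le q\min\{o(1),c\rho^{|s-t|}\},\qquad\text{and so}\qquad \mathbb E\Big|\sum_tV_t\Big|^2=o(qT).$$
The $\iota$-component of $\sum_t\gamma_{tk}(\phi_t-m_k)$ is the conditional expectation of that of $\sum_t1_{\{S_t=k\}}(\phi_t-m_k)$. It is thus $O_P(\sqrt T)$. We obtain
$$T^{-1}\sum_t\gamma_{tk}(\phi_t-m_k)=\sqrt{\pi_k}\,\delta\,n_k+o_P(\delta).\tag{10}$$

a4) *The M-step before shrinkage.* By (7) and (9), replacing $\gamma$ by $\hat S$ in (10) adds
$$\frac1T\sum_{s,t,l}(C^0_{ts})_{kl}\langle\Delta_l,\psi_s\rangle\big(\psi_t+(y_t-\beta_k)\iota\big)+o_P(\delta).$$
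The $\iota$-component has the form $\sum_l\langle\Delta_l,T^{-1}\sum_sc_{sl}\psi_s\rangle$, with $\mathcal G$-measurable coefficients having bounded fourth moments. It is $O_P(\delta^2)$.

In the traceless component, lags greater than $j$ contribute $O_P(\rho^j\delta)$. By Lemma 3a), every fixed nonzero lag contributes $o_P(\delta)$. At lag zero, $C^0_{tt}=\operatorname{diag}\gamma_t^0-\gamma_t^0\gamma_t^{0\prime}$. So Lemma 3a) and (8) show that this component is
$$\sum_l\sqrt{\pi_k\pi_l}\,(I-J)_{kl}\Delta_l+o_P(\delta).$$
Since $\hat\pi_k(\tilde\Sigma_k-\Sigma_k)/\sqrt2=T^{-1}\sum_t\hat S_{tk}(\phi_t-m_k)$, the matrices $\tilde\Sigma_k$ are local, with shapes
$$\theta^*+n+(I-J)(\theta-\theta^*)+o_P(1)=u+o_P(1).$$

For the transition matrix, the martingale $\sum_t1_{\{S_t=k\}}(1_{\{S_{t+1}=l\}}-a_{kl})$ has conditional expectation $O_P(\sqrt T)$ at the true parameter. By the pair version of (9), passing to the local parameter changes this expectation by $o_P(T\delta)$, exactly as for the $\iota$-component. Thus the updated transition matrix is $A+o_P(\delta)$.

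a5) *The weights.* Let $\Omega=\sum_{|s|<T}\omega(s/b)=o(p)$. This bounds the row sums and the operator norm of the window matrix. The trace components of the $Y_t$ therefore contribute $O_P(\Omega pT)$ to the numerator of (1).

The traceless components are $Y_t^\circ=\sqrt2\hat S_{tk}\phi_t^\circ$. The norm bounds after (7) give $|\bar Y^\circ|=O_P(1)$ and show that centering contributes $O_P(\Omega T)$. For $s\ne t$ we have $\mathbb E|\langle\phi_s^\circ,\phi_t^\circ\rangle|=O(p)$, so the nonzero lags contribute $O_P(\Omega pT)$. All these terms are $o_P(qT)$.

Since $|\phi_t^\circ|^2/q\to1$ in $L^1$, the numerator is $2qT(\pi_kd_k+o_P(1))$. The denominator is $2qT(\pi_k+o_P(1))|u_k+o_P(1)|^2$. This gives (5) for $k\in N$. For $k\notin N$ we have $|u_k|\to\infty$, and shrinkage changes the shape by $O_P(1/|u_k|)=o_P(1)$.

b) For $k\notin N$, subtract $\theta_k^*$ from $\theta_k$, $u_k$ and $Z_k$. This preserves (5) and makes all vectors $O_P(1)$. Define
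$$Q(\theta)=\frac12\sum_{k,l}J_{kl}\langle\theta_k-Z_k,\theta_l-Z_l\rangle+\sum_{k\in N}\frac12\int_0^{|\theta_k|}\big(\sqrt{s^2+4d_k}-s\big)\,ds.$$
Adding $\frac12\sum(I-J)_{kl}\langle x_k-\theta_k,x_l-\theta_l\rangle$ to $Q(x)$ gives a majorant that agrees with $Q$ at $\theta$. Up to a constant, it equals $\frac12|x-u|^2$ plus the integral terms. It is strongly convex with modulus $1/2$, and its minimizer is $F(\theta)$. Hence
$$Q(F(\theta))\le Q(\theta)-\tfrac14|F(\theta)-\theta|^2.\tag{11}$$
As $Q$ is nonnegative and coercive, trajectories of $F$ are bounded and their limit points are fixed points. One of the first $i$ steps has length $O_P(i^{-1/2})$.

By a) and a diagonal argument, there are $i_T\to\infty$ and $\xi_T\to0$ with the following property. With probability tending to one, the first $i_T$ iterates follow $F$ within $\xi_T$, and their scaled trace and transition errors are at most $\xi_T\delta$. Any tolerance $\kappa_T\to0$ with $\kappa_T\gg\xi_T+i_T^{-1/2}$ then produces an output.

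With prescribed weights, the limiting map is a contraction, because $\|I-J\|_{\rm op}<1$. For zero weights its fixed point is $Z$, and $\operatorname{Gram}(J^{-1}n)\to J^{-1}$.

c) The translated vectors $\theta_k,\theta_k^*,n_k$ span at most $3K$ dimensions. Identify their span isometrically with a subspace of $\mathbb R^{3K}$ and pass to a weak limit. We obtain the *limit system*, in which
$$\operatorname{Gram}(\theta^*)=M,\qquad\operatorname{Gram}(n)=J,\qquad\langle\theta_k^*,n_l\rangle=0.$$
By continuity, an output becomes a fixed point of $F$.

At a fixed point, $g=J(Z-\theta)$ satisfies $g=Wu$ and $u=Z-(J^{-1}-I)g$. Hence $g=GZ$ and $\operatorname{Gram}(g)=\Gamma$, and the formula for $W_k$ in (5) is equivalent to (4). Moreover $\theta-\theta^*=J^{-1}(n-g)$ and $\langle n_k,g_l\rangle=G_{kl}$, which gives $L$ in (3).

Conversely, let $(W,L)\in\mathcal S$. Take the shapes $Z-J^{-1}GZ$, with the true traces and transition matrix. By a), this is an output with the required limit. ∎

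The run from an ML fit follows the deterministic trajectory of the limit system from $Z$. It cannot stop at a fixed step of positive length. After slowing $i_T$ if necessary, its weights and loss therefore approach those of the limit points of that trajectory. We may thus work in the limit system in the next two proofs.

**Proof of Theorem 2:** Write $w=W_1$ and $y=e+(1-e)w$. The only nonzero entries of $G$ and $\Gamma$ are
$$G_{11}=ew/y,\qquad\Gamma_{11}=e(1+e\tau)w^2/y^2.$$
So (3) has the stated form, with $r=1+\Gamma_{11}/e-2w/y$. Put $h(w)=dy^2/w$. By (4), the fixed points are of two kinds:
$$w=1,\quad e(1+e\tau)\le d,\quad r=e\tau;\tag{12}$$
$$0<w\le1,\quad h(w)=e(1+e\tau),\quad r=1+w\,(d/e-2/y).\tag{13}$$

a) The function $h$ decreases from infinity to its minimum on $(0,1]$, attained at $w_0=1\wedge e/(1-e)$.

Suppose first that (13) has a solution, and let $w_*\le w_0$ be the smallest one. There $y\le2e$, so
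$$r\le1-w_*(1-d)/e<1.$$
We show that the trajectory from $Z$ converges to this fixed point. At the fixed point, $u_1$ has length $u_*=\sqrt{d/w_*}\ge\sqrt d$, and
$$u_*=|Z_1|-(1/e-1)\,d/u_*.$$
Let $g^{(i)}=W_1^{(i)}u_1^{(i)}$ be the amount removed in step $i$. Solving the linear part of (5) from $\theta^{(0)}=Z$ gives
$$u_1^{(i)}=Z_1-\sum_{j=1}^{i}\big((I-J)^j\big)_{11}\,g^{(i-j)}.$$
The coefficients are nonnegative because $I-J\succeq0$, and their infinite sum is $1/e-1$. By induction, $u_1^{(i)}$ is a positive multiple of $Z_1$ of length at least $u_*$, and $|g^{(i)}|=d/|u_1^{(i)}|\le d/u_*$. Every limit point therefore satisfies (13) with $w\le w_*$, so $w=w_*$. As $\tau\to\infty$ we have $w_*\to0$ and $r\to1$.

If (13) has no solution, (12) is the only fixed point. This happens exactly when
$$r=e\tau<\frac{h(w_0)}e-1=\begin{cases}4d(1-e)-1,&e<1/2,\\ d/e-1,&e\ge1/2.\end{cases}$$
For $e\ge1/2$, both expressions on the right are below one. This proves the formula for the supremum and the criterion for $r<1$.

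The criterion is immediate if $d\le1/2$. If $d_l\ge1/2$ for all $l\neq1$, then (2) gives
$$e=\min_{x_1=1}x'Jx\ge2d-1,\qquad\text{so}\qquad d(1-e)\le2d(1-d)\le\tfrac12.$$
For $K=2$ and $\pi_1\le1/2$, we have $d_2\ge\pi_2\ge1/2$.

Finally, for $K=2$, letting $\beta_1-\beta_2\to0$ gives $J\to\sqrt\pi\sqrt\pi'$. Thus $d\to\pi_1$ and $e\to0$. Taking $\pi_1$ close to one shows that 3 is best possible.

b) In (12), $r\le d/e-1$. In (13), $y\le1$ gives $r\le1+w(d/e-2)$. This proves the upper bound. The constrained ML fit corresponds to the prescribed weights $(1,0,\dots,0)$. By (12), it is a fixed point when $e\tau=d/e-1$, and then $r=d/e-1$. The two-state limit in a) shows that this is unbounded.

c) Multiplying the numerator by $\mu$ replaces $d$ by $\mu d$ in (12)–(13) and leaves $e$ unchanged. For $e<1/2$, values of $r$ arbitrarily close to $4\mu d(1-e)-1$ then occur at a unique fixed point. With $\pi_1=1/2$ and $\beta_1-\beta_2\to0$, this tends to $2\mu-1>1$.

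With true state indicators in the numerator, step a5) gives $1$ in place of $d$. The argument in a) then gives $\max\{1,3-4e\}$. ∎

**Proof of Theorem 3:** a) Here $\theta^*=0$ and $JZ=n$. At a fixed point, let $B=\{k:W_k<1\}$. The shapes vanish outside $B$. On $B$, put
$$\lambda_k=\frac{W_k}{1-W_k},\qquad \Lambda=\operatorname{diag}(\lambda_k),\qquad R=(J_{BB}+\Lambda)^{-1},$$
so that $\theta_B=Rn_B$.

Fix $k\in B$ and write $\lambda=\lambda_k$. The Schur complement formula gives $R_{kk}=1/(x+\lambda)$ with $0<x\le d_k$. Also
$$|\theta_k|^2=(R-R\Lambda R)_{kk}\le R_{kk}-\lambda R_{kk}^2.$$
Therefore
$$d_k=W_k|u_k|^2=\lambda(1+\lambda)|\theta_k|^2\le\frac{\lambda(1+\lambda)x}{(x+\lambda)^2}.$$
If $x\ge1/2$, the right side is less than $x\le d_k$, which is impossible. Thus $x<1/2$. Since
$$(x+\lambda)^2=\big(x(1+\lambda)+(1-x)\lambda\big)^2\ge4x(1-x)\lambda(1+\lambda),$$
we get $d_k\le1/(4(1-x))<1/2$. Hence $d_k\ge1/2$ forces $\theta_k=0$.

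Conversely, let $d=d_k<1/2$. Put $s=(1-2d)/(d(1-d))$, $\theta_k=sn_k$, and $\theta_l=0$ for $l\ne k$. Then $u_k=(1-d)n_k/d$, so $W_k=d^2/(1-d)^2$ and $(1-W_k)u_k=\theta_k$. For $l\ne k$,
$$|u_l|^2=|n_l-sJ_{lk}n_k|^2=d_l-sJ_{lk}^2(2-sd)<d_l,$$
so $W_l=1$. This is a fixed point, and $\operatorname{tr}(JL)=s^2d^2$ as claimed.

b) Let $d_0=(\sqrt5-1)/2$ and $j=2d_0-1$. By (2), the spectrum of $J$ lies in $[j,1]$. Hence $J^{-1}\preceq((1+j)I-J)/j$, and
$$e_k\ge\frac{j}{1+j-d_k}\ge\frac{2d_0-1}{d_0}=1-d_0\ge1-d_k.\tag{14}$$
Put $\Gamma^0=GJ^{-1}G$. The matrix $\Gamma-\Gamma^0=GMG$ is positive semidefinite. So (2)–(4) give
$$\operatorname{tr}(JL)-K\le\operatorname{tr}\big(J^{-1}(\Gamma^0-2G)\big)+\sum_k\frac{d_kW_k-\Gamma^0_{kk}}{2d_k-1}.\tag{15}$$
We show that the right side is nonpositive for every $W$. By continuity, we may take all $W_k\in(0,1)$.

With $\Lambda=W(I-W)^{-1}$ and $R=(J+\Lambda)^{-1}$, we have $G=\Lambda RJ$ and $\Gamma^0=\Lambda RJR\Lambda$. The right side of (15) becomes
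$$\sum_k\Big[\frac{d_kW_k}{2d_k-1}-\lambda_kR_{kk}-\lambda_k\Big(1+\frac{\lambda_k}{2d_k-1}\Big)(RJR)_{kk}\Big].$$
Now $R_{kk}\ge1/(d_k+\lambda_k)$. Since $x'Jx\ge e_kx_k^2$ for all $x$, (14) gives $(RJR)_{kk}\ge(1-d_k)R_{kk}^2$.

Drop the index $k$ and put $z=(1+\lambda)/(d+\lambda)\in[1,1/d]$. The summand is at most $-W\chi(z)$, where
$$\chi(z)=z+\frac{(1-d)z(2-z)-d}{2d-1}.$$
This function is concave, with
$$\chi(1)=0,\qquad\chi(1/d)=\frac{(1-d)(d^2+d-1)}{d^2(2d-1)}\ge0.$$
So every summand is nonpositive.

For the counterexample take $\pi=(1/2,1/2)$. By Lemma 1, $d_1=d_2$. This common value varies continuously from $1/2$ to $1$ with $|\beta_1-\beta_2|$, so we may arrange that it is $3/5$. With $W=\operatorname{diag}(1,1/11)$,
$$J^{-1}=\begin{pmatrix}3&-2\\-2&3\end{pmatrix},\qquad G=\frac1{35}\begin{pmatrix}13&2\\2&3\end{pmatrix},\qquad\Gamma^0=\frac1{245}\begin{pmatrix}83&2\\2&3\end{pmatrix}.$$
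Let $x=(\sqrt{64/245},-\sqrt{114/2695})'$ and $M=G^{-1}xx'G^{-1}$. Then (4) holds with equality, and
$$\operatorname{tr}(JL)=36/49+x'J^{-1}x>2.06.$$

c) Take $\pi=(1/2,1/2)$ and let $j=2d_1-1$ be small. In the coordinates $\theta_\pm=(\theta_1\pm\theta_2)/\sqrt2$, the matrix $J$ is $\operatorname{diag}(1,j)$. Choose $\theta_+^*=0$ and $j|\theta_-^*|^2=5/2$.

The vectors $Z_+$ and $Z_-$ are orthogonal. By induction along the trajectory from $Z$, each $\theta_\pm$ is a multiple of $Z_\pm$ and the two weights are equal. Let $w$ be their common value at a limit point, and put $y=j+(1-j)w$. Condition (4) excludes $w=1$ and gives
$$w+\tfrac72\,jw/y^2=1+j.$$
Since $y^2\ge4j(1-j)w$, we have $w\ge1/8-o(1)$ as $j\to0$. The second term on the left is then $O(j)$, so $w\to1$. Consequently, uniformly over the limit points,
$$\operatorname{tr}(JL)=2+w^2-2w+\tfrac72\,w^2/y^2-2w/y\to\tfrac52.$$
A sufficiently small fixed $j$ proves the claim. ∎

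**Proof of Corollary 1:** Return to the untranslated coordinates, and put $G_T=(\operatorname{Gram}(\theta^*)+J^{-1})^{-1}\preceq J$. Replacing each $n_k$ by its component orthogonal to all the $\theta_l^*$ changes it by $o_P(1)$. After this replacement, $\operatorname{Gram}(Z)=G_T^{-1}+o_P(1)$, which is bounded below.

The correction in (6) is therefore $J^{-1}G_TZ+o_P(1)$. It is $O_P(1)$, so estimating $\pi$ and $J$ has a negligible effect. As in (3), the loss matrix of (6) is
$$J^{-1}-J^{-1}G_TJ^{-1}+o_P(1).$$
For any element of $\mathcal S$, the matrix $G$ vanishes outside $N\times N$. Hence, uniformly over $\mathcal S$,
$$\Gamma-2G+G_T=(G-G_T)G_T^{-1}(G-G_T)+o(1).$$
The first term on the right is positive semidefinite. By (3) and Theorem 1c), this proves the comparison with every output. Taking $G=0$ gives the comparison with the ML fit. ∎
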